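\documentclass[10pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Wp}{\mathsf{W2SG}_p^{\mathrm{DE}}}
\newcommand{\Wl}{\mathsf{W2SG}^{\mathrm{DE}}}

\title{A Break-Even Proof of the Weak-to-Strong Phase Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum-norm student fitted to a teacher's predictions can have lower risk
than the teacher. Zeinalpour and Najafi determined when the deterministic
equivalent of this gain is positive for covariance eigenvalues $i^{-\alpha}$.
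We give a short proof of their theorem, with the same thresholds. In the
proportional regime the gain is linear in the profile of the teacher's noise
across the spectrum. A partial-fraction identity produces a \emph{break-even
profile}, whose gain vanishes at every pseudo-sample size. Its difference from
the true profile changes sign once if $\alpha\le2$, which forces improvement,
and twice if $\alpha>2$, which allows at most one transition. This comparison
replaces two separate analyses and also settles the case left open for
$\alpha>1+\sqrt2$. The fixed-sample results follow by comparing a sum with an
integral. We also recover the companion phase diagram for random features from
the mean of an inverse Wishart matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

Weak-to-strong generalization (W2SG) is the observation of \citet{burns} that a
model trained on the outputs of an imperfect supervisor may surpass it.
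\citet{ZN}, cited below as ZN, study this effect when teacher and student are
both minimum-norm linear interpolators in dimension $p$. Their main result,
Theorem~4.4, gives the sign of the gain as a function of the number $m$ of
pseudo-labels when the covariance eigenvalues are $i^{-\alpha}$. For $m$
proportional to $p$, the student always improves if $1<\alpha\le2$. If
$2<\alpha\le1+\sqrt2$, it improves exactly when $m/p$ exceeds a critical value.
The second half of the theorem treats fixed $m$.

Most of the original proof is sign analysis, with unrelated arguments on the
two sides of $\alpha=2$. We show that one argument covers both. Up to a positive
factor, the proportional gain is $\int_0^1K_s(x)h(x)\,dx$. Here $x=i/p$ is the
position in the spectrum, $h$ describes the teacher's noise, and $s$ encodes
$m/p$. We exhibit a function
\[
 H(x)=2\kappa x^{1-\alpha}+\text{(a power series in $x^\alpha$ with positive coefficients)}
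\]
such that $\int_0^1K_sH=0$ for \emph{every} $s$, where $\kappa$ has the sign of
$\alpha-2$. We may therefore replace $h$ by $ch-H$, for any $c>0$, without
changing the sign of the gain. The sign changes of $ch-H$ can be read off from
the formula, and they determine the phase diagram.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof of the main theorem.} Theorem~\ref{thm:main}
contains every assertion of ZN's Theorem~4.4. Its proof, in
Appendix~\ref{app:A}, uses only calculus and none of ZN's lemmas.
\item \textbf{All exponents.} The same proof gives the proportional phase
diagram for every $\alpha>1$. It also extends the fixed-sample no-improvement
bound from $2<\alpha\le5/2$ to $2<\alpha<4$.
\item \textbf{Random features.} Appendix~\ref{app:B}, which is independent of
Appendix~\ref{app:A}, proves ZN's second phase diagram without $S$-transforms or
nested effective ridges.
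\end{itemize}

\section{Related Work}

\paragraph{Two-stage regression.}
Both phase diagrams are due to ZN, and we know of no other proof of them.
\citet{ildiz} give risk formulas for two-stage ridgeless regression, and
\citet{wu} for iterated self-training with well-conditioned covariance. The
random-feature model comes from \citet{medvedev}. The single-stage deterministic
equivalents are standard \citep{derezinski,hastie,bach,atanasov}.

\paragraph{The original proof.}
ZN's proportional sign analysis occupies twelve statements, A.10--A.21. For
$\alpha\le2$ they remove the teacher's weight by a correlation inequality, and
then prove a nonlinear inequality between integrals by examining a hypothetical
first zero. For $\alpha>2$ they represent the square of the fixed-point map as a
Stieltjes transform, by matching all moments and continuing analytically
(Lemma~A.18). They then study the curvature of a quotient of two such transforms
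(Lemma~A.19 and Theorem~A.20).

\paragraph{Ideas that we reuse.}
For $\alpha>2$, identity \eqref{eq:square} below is ZN's Lemma~A.18 in other
variables. It is an instance of the classical principle that a product of
Stieltjes transforms can be expressed through the Hilbert transform; see
\citet[Chapter~4]{tricomi} for the underlying convolution identity. Testing a
function against a polynomial with the same sign changes is a classical device
\citep{karlin}, which also drives ZN's Lemma~A.19. Our endpoint evaluations,
sum--integral bounds and treatment of $m=1$ follow ZN, as does the final passage
to the limit for random features. Inverse Wishart calculations for Gaussian
least squares appear in \citet{breiman} and \citet{belkin}.

\paragraph{What is new here.}
We derive \eqref{eq:square} from one partial fraction. This proves it also for
$\alpha\le2$, where the density need not be positive. Read as a break-even
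condition, it makes the separate theory for $\alpha\le2$ unnecessary, and it
removes the quotient and its log-concavity calculation for $\alpha>2$. For fixed
$m$, a quotient of two monotone functions replaces the cubic-polynomial
certificate of ZN's Lemma~A.44.

\section{Preliminaries}

\paragraph{Population risk and the W2SG gain.}
Inputs have law $\mathcal N(0,\Sigma)$ with
$\Sigma=\diag(\lambda_1,\dots,\lambda_p)\succ0$. Write
$\|v\|_\Sigma^2=v^\top\Sigma v$. For a target $\beta^\star$, a teacher $\beta_T$
and a student $\beta_S$, the gain is
\[
 \mathsf{W2SG}_p=\E\|\beta_T-\beta^\star\|_\Sigma^2-\E\|\beta_S-\beta^\star\|_\Sigma^2 .
\]

\paragraph{Deterministic equivalents.}
Let $Z$ have $r<p$ independent $\mathcal N(0,\Sigma)$ rows, let $P=Z^\dagger Z$,
and let $Q=I-P$. Define $\tau>0$ and $a_i,u_i,\gamma\in(0,1)$ by
\[
 a_i=\frac{\lambda_i}{\lambda_i+\tau},\qquad \sum_i a_i=r,\qquad
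 u_i=1-a_i,\qquad \gamma=\frac1r\sum_i a_i^2 .
\]
We use the two identities
\begin{equation}\label{eq:basic}
 \lambda_iu_i=\tau a_i,\qquad \sum_i a_iu_i=r(1-\gamma).
\end{equation}
The deterministic equivalent of a risk is obtained from its exact expression by
the standard replacements
\begin{equation}\label{eq:rules}
 P\rightsquigarrow\diag(a_i),\quad Q\rightsquigarrow\diag(u_i),\quad
 Q\Sigma Q\rightsquigarrow\frac{\diag(\lambda_iu_i^2)}{1-\gamma},\quad
 (Z^\top Z)^\dagger\rightsquigarrow\frac{\diag(a_i^2/\lambda_i)}{r(1-\gamma)} .
\end{equation}
We write $a_i,u_i,\tau_{S,p},\gamma_{S,p}$ for the student's quantities,
$b_i,v_i,\tau_{T,p},\gamma_{T,p}$ for the teacher's, and $\Wp$ for the resulting
gain. We derive its explicit form in \eqref{eq:DE1} and \eqref{eq:DE2}; these
are the same expressions as in ZN.

\begin{remark}[Scope]
ZN's phase diagrams are statements about $\Wp$, and so are ours. The size of
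$\mathsf{W2SG}_p-\Wp$ is a separate question, on which we make no claim. For
fixed $m$, ZN adopt the deterministic equivalent by assumption (their
Assumption~A.24).
\end{remark}

\section{Case I: Ridgeless Regression}

\subsection{Model and Training Procedure}

Let $X\in\mathbb R^{n\times p}$ and $\widetilde X\in\mathbb R^{m\times p}$ have
independent $\mathcal N(0,\Sigma)$ rows. Let
$\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, and let $\beta^\star$ be centered with
covariance $I_p$. These four objects are independent. The estimators are
\[
 \beta_T=X^\dagger(X\beta^\star+\varepsilon),\qquad
 \beta_S=\widetilde X^\dagger\widetilde X\beta_T .
\]

\subsection{Power-Law Covariance and Two Regimes for \texorpdfstring{$m$}{m}}

\begin{assumption}[Spectrum and scaling]\label{ass:I}
We have $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and $\sigma^2>0$. As
$p\to\infty$, $p/n\to\phi_n\in(1,\infty)$. Either $p/m\to\phi_m\in(1,\infty)$
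(the \emph{proportional regime}), or $m$ is constant (the \emph{fixed-sample
regime}).
\end{assumption}

For $s\ge0$ and $0<x<1$, put
\[
 F(s)=\int_0^1\frac{dx}{1+sx^\alpha},\qquad
 w_s(x)=\frac{x^\alpha}{1+sx^\alpha},\qquad
 K_s=2w_s+\frac{F(s)}{F'(s)}\,w_s^2 .
\]
The function $F$ decreases from $1$ to $0$, with $F'<0$. Let $t>0$ solve
$F(t)=1/\phi_n$, and set
\[
 h(x)=\frac1{(1+tx^\alpha)^2},\qquad J(s)=\int_0^1K_sh,\qquad
 \gamma_T=\phi_n\int_0^1h\in(0,1),\qquad c_T=\frac{\gamma_T}{1-\gamma_T}.
\]
For real $m>0$, let $\tau_m$ solve $\sum_{i\ge1}(1+\tau_mi^\alpha)^{-1}=m$. With
$V=c_T\sigma^2$, set
\[
 \gamma_m=\frac1m\sum_{i\ge1}\frac1{(1+\tau_mi^\alpha)^{2}},\qquad
 q_m=2-\frac1{1-\gamma_m}<1,\qquad B_m=m\tau_m,\qquad G_m=Vq_m-B_m .
\]
Finally, let $c_\alpha=(\frac\pi\alpha\csc\frac\pi\alpha)^\alpha$. Let
$\sigma_c^2=B_1/(c_Tq_1)$ if $q_1>0$, and $\sigma_c^2=\infty$ otherwise.

\subsection{Asymptotic W2SG Phase Diagram}

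\begin{theorem}[Power-law phase diagram]\label{thm:main}
Let Assumption~\ref{ass:I} hold.

\smallskip\noindent\textnormal{\textbf{(a) Proportional regime.}} The limit
$\Wl=\lim_p\Wp$ exists.
\begin{itemize}
\item[\textnormal{(i)}] If $1<\alpha\le2$, then $\Wl>0$ for all $\phi_m>1$.
\item[\textnormal{(ii)}] If $2<\alpha\le1+\sqrt2$, then $J$ has exactly one zero
$s_*>0$, and $\Wl$ has the sign of $\phi_{m,\mathrm{crit}}-\phi_m$, where
$\phi_{m,\mathrm{crit}}=1/F(s_*)$.
\item[\textnormal{(iii)}] If $\alpha>1+\sqrt2$, the conclusion of
\textnormal{(ii)} holds when $J(0)>0$. When $J(0)\le0$, we have $\Wl<0$ for all
$\phi_m>1$.
\end{itemize}

\noindent\textnormal{\textbf{(b) Fixed-sample regime.}} For each integer $m\ge1$,
$\Wp\to G_m$. Moreover, $G_m\to(2-\alpha)V$ as $m\to\infty$.
\begin{itemize}
\item[\textnormal{(i)}] Let $1<\alpha<2$. Then $\sigma_c^2<\infty$. For
$\sigma^2<\sigma_c^2$ we have $G_1<0$, so $G$ has a real zero $m_*>1$. For
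$\sigma^2\le\sigma_0^2$, where $\sigma_0^2\in(0,\sigma_c^2)$ is given by
\eqref{eq:sigma0}, $G_m$ has the sign of $m-m_*$ on $[1,\infty)$. Furthermore,
\[
 m_*\sim\left[\frac{c_\alpha(1-\gamma_T)}{(2-\alpha)\sigma^2\gamma_T}\right]^{1/(\alpha-1)}
 \qquad(\sigma^2\downarrow0).
\]
\item[\textnormal{(ii)}] Let $2<\alpha<4$. Then $G_1\le0$, and $G_m<0$ for all
$m\ge2$, whenever
\[
 \sigma^2\le\sigma_{\mathrm{safe}}^2:=\min\left\{\sigma_c^2,\
 \frac{c_\alpha}{c_T}\,\frac{\alpha+12}{3^{\alpha+1}(4-\alpha)}\right\}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:A}. The case $J(0)\le0$ of (a)(iii) is the one
left undecided in ZN's Theorem~A.21(iii).

\section{Case II: The Random-Feature Model}

\subsection{Model and Two-Stage Training}

Now $\Sigma=\diag(I_k,\delta I_d)$, where $d=p-k$ and $\delta=\delta_p\in(0,1)$.
The target $\beta^\star$ is a unit vector supported on the first block. Let
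$U_T\in\mathbb R^{N_T\times p}$ and $U_S\in\mathbb R^{N_S\times p}$ be standard
Gaussian matrices, independent of each other and of $\widetilde X$. The teacher
$\beta_T$ minimizes $\|\beta-\beta^\star\|_\Sigma$ over the row space of $U_T$.
The student is
$\beta_S=U_S^\top(\widetilde XU_S^\top)^\dagger\widetilde X\beta_T$.

\subsection{Asymptotic W2SG Phase Diagram}

\begin{assumption}[Proportional scaling]\label{ass:II}
As $p\to\infty$, $\delta\to0$ and
$(k,N_T,m,N_S)/p\to(\vartheta,\rho_T,\rho_m,\rho_S)$. Here
$\vartheta,\rho_T\in(0,1)$ are distinct, and $\rho_m,\rho_S\in(0,\infty)$ are
distinct.
\end{assumption}

\begin{theorem}[Random-feature phase diagram]\label{thm:II}
Let Assumption~\ref{ass:II} hold. Put $\Lambda_T=\vartheta-\rho_T$ if
$\rho_T<\vartheta$, and $\Lambda_T=(1-\vartheta)(\rho_T-\vartheta)/(1-\rho_T)$
otherwise. The following hold for all large $p$.
\begin{itemize}
\item[\textnormal{(i)}] If $\min\{\rho_m,\rho_S\}<\vartheta$, then $\Wp<0$.
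\item[\textnormal{(ii)}] If $\vartheta<\rho_m<\min\{1,\rho_S\}$, then $\Wp$ has
the sign of
$\Psi=-2\rho_m^2+(\rho_S+3\vartheta-\Lambda_T)\rho_m-2\vartheta\rho_S$, provided
$\Psi\ne0$.
\item[\textnormal{(iii)}] If $\vartheta<\rho_S<\min\{1,\rho_m\}$, then $\Wp$ has
the sign of $\Psi=(\rho_S-\vartheta-\Lambda_T)\rho_m-2\rho_S(\rho_S-\vartheta)$,
provided $\Psi\ne0$.
\end{itemize}
\end{theorem}

Solving $\Psi>0$ for $\rho_m$ gives the interval and the half-line of ZN's
Theorem~5.4, and solving for $\rho_S$ gives their Corollary~5.6. Their formal
statement, Theorem~B.6, also excludes $\Psi=0$.

\section{Conclusion}

The proportional phase diagram is decided by how often the teacher's noise
profile crosses the break-even profile. The exponent $\alpha=2$ is critical
because the singular term of the break-even profile changes sign there. The
exponent $1+\sqrt2$ enters only through the endpoint value $J(0)$. For fixed
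$m$, we have not determined whether $\sigma_0^2$ and
$\sigma_{\mathrm{safe}}^2$ can be raised to $\sigma_c^2$.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system. No step relies on
numerical computation, and the proofs have not been machine-checked.

\appendix

\section{Two-Stage Minimum-Norm Interpolation Theory}\label{app:A}

We first compute the gain and its two limits, and then determine their signs.
We will twice use the fact that a differentiable function on an interval has at
most one zero if its derivative has the same strict sign at every zero.

\subsection{The Gain and Its Limits}

Let $Q=I-\widetilde X^\dagger\widetilde X$. Since $\beta_S=\beta_T-Q\beta_T$,
\[
 \mathsf{W2SG}_p=2\,\E\big[(\beta_T-\beta^\star)^\top\Sigma Q\beta_T\big]
 -\E\big[\beta_T^\top Q\Sigma Q\beta_T\big].
\]
Given $X$, the mean of $\beta_T(\beta_T-\beta^\star)^\top$ is
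$\sigma^2(X^\top X)^\dagger$, and that of $\beta_T\beta_T^\top$ is
$X^\dagger X+\sigma^2(X^\top X)^\dagger$. By independence,
\[
 \mathsf{W2SG}_p=\sigma^2\Tr\big(\E[2\Sigma Q-Q\Sigma Q]\,\E[(X^\top X)^\dagger]\big)
 -\Tr\big(\E[Q\Sigma Q]\,\E[X^\dagger X]\big).
\]
The replacements \eqref{eq:rules}, together with \eqref{eq:basic}, give
\begin{equation}\label{eq:DE1}
 \Wp=\frac{\sigma^2}{n(1-\gamma_{T,p})}\sum_{i=1}^p b_i^2
 \left(2u_i-\frac{u_i^2}{1-\gamma_{S,p}}\right)
 -\frac{\tau_{S,p}}{1-\gamma_{S,p}}\sum_{i=1}^p a_iu_ib_i ,
\end{equation}
which is the expression in ZN's Theorem~A.5.

\begin{lemma}[Limits of the gain]\label{lem:limits}
In the proportional regime,
$\Wp\to\frac{\sigma^2\phi_n}{1-\gamma_T}\,sJ(s)$, where $F(s)=1/\phi_m$. In the
fixed-sample regime, $\Wp\to G_m$.
\end{lemma}

\begin{proof}
Put $t_p=p^\alpha\tau_{T,p}$, so that $b_i=(1+t_p(i/p)^\alpha)^{-1}$. The Riemann
sum $\frac1p\sum b_i=n/p$ lies within $1/p$ of $F(t_p)$. Hence $t_p\to t$ and
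$\gamma_{T,p}\to\gamma_T$.

In the proportional regime we likewise have $p^\alpha\tau_{S,p}\to s$. Thus
$u_i=sw_s(i/p)+o(1)$ and $b_i^2=h(i/p)+o(1)$ uniformly in $i$, and
$1-\gamma_{S,p}=\frac1m\sum a_iu_i\to-sF'(s)/F(s)$. The first term of
\eqref{eq:DE1} is therefore a Riemann sum for the stated limit. By
\eqref{eq:basic}, the second is at most $m\tau_{S,p}=O(p^{1-\alpha})$ in size.

For fixed $m$, the strictly decreasing series $\sum_i(1+\tau i^\alpha)^{-1}$
converges locally uniformly in $\tau>0$. So $\tau_{S,p}\to\tau_m$ and
$\gamma_{S,p}\to\gamma_m$. Replacing each $u_i$ by $1$ changes the first term of
\eqref{eq:DE1} by $O(\sum a_i/n)=O(m/n)$, so that term tends to $Vq_m$. In the
second term, $b_i\to1$ for each $i$ and $a_i=O(i^{-\alpha})$. By dominated
convergence and \eqref{eq:basic}, it tends to $-m\tau_m$.
\end{proof}

\subsection{Proportional High-Dimensional Asymptotics}

Integrals without limits are over $x\in(0,1)$. Define
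\[
 H(x)=2\kappa x^{1-\alpha}+2\sum_{j\ge0}\frac{x^{j\alpha}}{(j+1)\alpha-1},
 \qquad
 \kappa=\int_0^1\frac{1-z^{\alpha-2}}{1-z^\alpha}\,dz .
\]
The constant $\kappa$ is finite for $\alpha>1$. Its integrand, and hence $\kappa$
itself, has the sign of $\alpha-2$.

\begin{lemma}[Break-even profile]\label{lem:H}
For all $\alpha>1$ and $s\ge0$, we have $\int K_sH=0$.
\end{lemma}

\begin{proof}
Let $a(x)=(1+sx^\alpha)^{-1}$. By symmetry,
$F(s)^2=2\int_0^1\int_0^1x\,a(x)a(zx)\,dx\,dz$. The partial fraction
$(1-z^\alpha)\,a(x)a(zx)=a(x)-z^\alpha a(zx)$ gives, after rescaling $x$ in its
last term,
\[
 \int_0^1x\,a(x)a(zx)\,dx
 =\frac{1-z^{\alpha-2}}{1-z^\alpha}\int_0^1x\,a(x)\,dx
 +\frac{z^{\alpha-2}}{1-z^\alpha}\int_z^1x\,a(x)\,dx .
\]
Integrate in $z$. In the second term, which is positive, exchange the integrals
and expand $(1-z^\alpha)^{-1}$ as a geometric series. This yields
\begin{equation}\label{eq:square}
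 F(s)^2=2\int x\,a(x)\left(\kappa+\int_0^x\frac{z^{\alpha-2}}{1-z^\alpha}\,dz\right)dx
 =\int w_sH .
\end{equation}
The case $s=0$ shows that $x^\alpha|H|$ is integrable. Since $0<w_s\le x^\alpha$
and $\partial_sw_s=-w_s^2$, we may differentiate under the integral, here and
below. We obtain $\int w_s^2H=-2FF'$, and so $\int K_sH=2F^2-2F^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:limits}, $\Wl$ has the sign of $J(s)$, and $\phi_m=1/F(s)$
increases with $s$. Fix $s\ge0$ and write $w=w_s$, a positive and strictly
increasing function of $x$. Put $c=F(s)^2/\int wh>0$ and $g=ch-H$. By
\eqref{eq:square} and Lemma~\ref{lem:H}, $\int wg=0$ and $cJ(s')=\int K_{s'}g$ for
all $s'\ge0$. In particular,
\begin{equation}\label{eq:J}
 cJ(s)=\frac{F(s)}{F'(s)}\int w^2g,\qquad\text{where}\quad\frac{F(s)}{F'(s)}<0 .
\end{equation}

\medskip\noindent\textbf{One crossing: $\alpha\le2$.}
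Here $\kappa\le0$, so $H$ is increasing and $g$ is strictly decreasing. Since
$\int wg=0$, the function $g$ vanishes at some $x_0\in(0,1)$. Then
\[
 \int w^2g=\int w\,\big(w-w(x_0)\big)\,g<0 ,
\]
and $J(s)>0$ by \eqref{eq:J}. This proves (i).

\medskip\noindent\textbf{Two crossings: $\alpha>2$.}
Here $\kappa>0$, so $H/h=(1+tx^\alpha)^2H$ is a sum of powers of $x$ with
positive coefficients. It is therefore strictly convex in $\log x$. It tends to
infinity at both ends of $(0,1)$, because of the term $x^{1-\alpha}$ and the
divergence of the series at $x=1$. Since $\int wg=0$, it follows that
$g=h\,(c-H/h)$ is positive on an interval $(x_1,x_2)$ and negative outside
$[x_1,x_2]$.

Suppose that $J(s)=0$. Then $\int wg=\int w^2g=0$ by \eqref{eq:J}. The derivative
$\partial_sK_s$ equals $-2(F/F')w^3$ plus a linear combination of $w$ and $w^2$.
Hence
\[
 cJ'(s)=-\frac{2F(s)}{F'(s)}\int w\,\big(w-w(x_1)\big)\big(w-w(x_2)\big)\,g<0 .
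\]
Thus $J'<0$ at every zero of $J$ in $[0,\infty)$. So $J$ has at most one zero,
and if $J(0)\le0$ then $J<0$ on $(0,\infty)$.

\medskip\noindent\textbf{Endpoints for $\alpha>2$.}
Integration by parts gives $\alpha sF'+F=1/(1+s)$. As $s\to\infty$ we have
$sF\to\int x^{-\alpha}=\infty$, and so $sF'/F\to-1/\alpha$. Also $sw_s\uparrow1$.
Therefore $sJ(s)\to(2-\alpha)\int h<0$, and $J$ does have a zero when $J(0)>0$.
This proves (iii).

Finally, $K_0=2x^\alpha-(\alpha+1)x^{2\alpha}$ changes sign once, from positive to
negative, at some $x_0\in(0,1)$. Since $h$ is strictly decreasing,
\[
 J(0)>h(x_0)\int K_0=h(x_0)\,\frac{2-(\alpha-1)^2}{(\alpha+1)(2\alpha+1)} .
\]
The right side is nonnegative for $\alpha\le1+\sqrt2$, which proves (ii).
\end{proof}

\subsection{Fixed Stage-II Sample Count}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The convergence to $G_m$ is in Lemma~\ref{lem:limits}. Regard
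$m=\sum_{i\ge1}a_i$, with $a_i=(1+\tau i^\alpha)^{-1}$, as a function of $\tau$,
and let a dot denote $-\tau\,d/d\tau$. Then $\dot a_i=a_i(1-a_i)$. The series may
be differentiated twice termwise, because the resulting terms are bounded by
$a_i$ in size. Thus
\[
 \dot m=m(1-\gamma_m)>0,\qquad q_m=2-\frac m{\dot m},\qquad
 \dot B_m=-\gamma_mB_m<0 .
\]
We compare $m$ with
$I=\int_0^\infty(1+\tau x^\alpha)^{-1}dx=(c_\alpha/\tau)^{1/\alpha}$, which
satisfies $\dot I=I/\alpha$. For a nonnegative unimodal function on $(0,\infty)$,
the sum over the positive integers and the integral differ by at most the
supremum. Indeed, each superlevel set is an interval, whose length and number of
integer points differ by at most one. Now $a=(1+\tau x^\alpha)^{-1}$ is strictly
decreasing in $x$, $\dot a=a(1-a)\le\frac14$ is unimodal, and
$\ddot a=a-3a^2+2a^3$. Hence
\begin{equation}\label{eq:compare}
 m<I<m+1,\qquad |\dot m-I/\alpha|\le\tfrac14,\qquad \ddot m=I/\alpha^2+O(1).
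\end{equation}
As $m\to\infty$, it follows that
\begin{equation}\label{eq:tail}
 B_m\sim c_\alpha m^{1-\alpha},\qquad \gamma_m\to1-\frac1\alpha,\qquad
 q_m\to2-\alpha,\qquad \dot q_m=\frac{m\ddot m}{\dot m^2}-1\to0 .
\end{equation}
In particular, $G_m\to(2-\alpha)V$.

\medskip\noindent\textbf{The regime $1<\alpha<2$.}
Since $\sum_i(1+i^\alpha)^{-1}>\sum_i(i+i^2)^{-1}=1$, we have $\tau_1>1$. At $m=1$
every $a_i$ is then below $\frac12$, so $\gamma_1<\frac12$ and $q_1>0$. Thus
$G_1=c_Tq_1(\sigma^2-\sigma_c^2)$. The limit of $G_m$ is positive, so $G$ has a
zero when $\sigma^2<\sigma_c^2$.

By \eqref{eq:tail}, there is $M\ge1$, depending only on $\alpha$, such that
$\gamma_mq_m+\dot q_m>0$ for all $m\ge M$. For any such $M$, put
\begin{equation}\label{eq:sigma0}
 \sigma_0^2=B_M/c_T\le B_1/c_T<\sigma_c^2 .
\end{equation}
(This is ZN's threshold. They require $q_m>0$ and $(B_m/q_m)'<0$ for $m\ge M$,
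which implies our condition.) Let $\sigma^2\le\sigma_0^2$. For $m\le M$ we have
$G_m<V-B_M\le0$. At a zero with $m>M$ we have $B_m=Vq_m$, so
\[
 \dot G_m=V\dot q_m+\gamma_mB_m=V(\dot q_m+\gamma_mq_m)>0 .
\]
Hence the zero $m_*$ is unique, and $G_m$ has the sign of $m-m_*$. As
$V\downarrow0$, the equation $B_{m_*}=Vq_{m_*}<V$ forces $m_*\to\infty$. By
\eqref{eq:tail}, it then gives $c_\alpha m_*^{1-\alpha}\sim(2-\alpha)V$. This
proves (i).

\medskip\noindent\textbf{The regime $2<\alpha<4$.}
The inequality $\sigma^2\le\sigma_c^2$ gives $G_1\le0$. Let $m\ge2$ and
$y=m+1\ge3$. We may assume $q_m>0$, since otherwise $G_m<0$. By
\eqref{eq:compare}, $B_m>c_\alpha(y-1)y^{-\alpha}$ and
$q_m\le2-4\alpha(y-1)/(4y+\alpha)$. Therefore
\[
 \frac{c_\alpha q_m}{B_m}
 <\frac{6\alpha y^{\alpha-2}-4(\alpha-2)y^{\alpha-1}}{4-(4-\alpha)/y-\alpha/y^2}.
\]
On $y\ge3$ the denominator is positive and increasing. The numerator is
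decreasing, since its derivative is
$(\alpha-2)y^{\alpha-3}\big(6\alpha-4(\alpha-1)y\big)<0$. So the quotient is at
most its value at $y=3$, namely $3^{\alpha+1}(4-\alpha)/(\alpha+12)$. For
$\sigma^2\le\sigma_{\mathrm{safe}}^2$ this gives $Vq_m<B_m$, which proves (ii).
\end{proof}

\section{Two-Stage Random-Feature Interpolation Theory}\label{app:B}

Put $r=\min\{m,N_S\}$ and $\bar r=\max\{m,N_S\}$, with $r/p\to\rho<1$ and
$\bar r/p\to\bar\rho>\rho$. We average exactly over the Gaussian matrix that has
$\bar r$ rows, and apply \eqref{eq:rules} to the one that has $r$ rows. We need
the inverse Wishart mean \citep[Section~3.2]{muirhead}: if
$\Gamma\in\mathbb R^{\bar r\times r}$ is standard Gaussian and $\bar r\ge r+2$,
then $\E(\Gamma^\top\Gamma)^{-1}=I_r/(\bar r-r-1)$. Subscripts $1$ and $2$ now
refer to the two blocks of $\Sigma$. By \eqref{eq:basic},
\begin{equation}\label{eq:blocks}
 a_2u_1=\delta a_1u_2,\qquad b_2v_1=\delta b_1v_2 .
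\end{equation}

\subsection{Stage I}

Let $\theta=\Sigma^{1/2}\beta_T$, and note that
$\Sigma^{1/2}\beta^\star=\beta^\star$. Then $\theta$ is the orthogonal projection
of $\beta^\star$ onto the row space of $Z=U_T\Sigma^{1/2}$. With $P,Q$ the
projectors of this $Z$,
\[
 \|\theta\|^2=\beta^{\star\top}P\beta^\star,\qquad
 (1-\delta)\|\theta_2\|^2=\beta^{\star\top}(Q-Q\Sigma Q)\beta^\star .
\]
Let $E_j$ be the deterministic equivalent of $\E\|\theta_j\|^2$. From
\eqref{eq:rules}, \eqref{eq:basic} and $v_2-v_1=(1-\delta)b_1v_2$, we get
\begin{equation}\label{eq:E}
 E_1+E_2=b_1,\qquad
 E_2=\frac1{1-\delta}\left(v_1-\frac{v_1^2}{1-\gamma_{T,p}}\right)
 =b_1v_1\,\frac{d\,b_2v_2}{k\,b_1v_1+d\,b_2v_2}.
\end{equation}

\subsection{Stage II}

We condition on the teacher and on the matrix $Z$ specified below. Let $P,Q$ be
the projectors of $Z$, and let the columns of $O\in\mathbb R^{p\times r}$ be an
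orthonormal basis of its row space.

\paragraph{Feature bottleneck ($N_S<m$).}
Take $Z=U_S\Sigma^{1/2}$, $W=\widetilde X\Sigma^{-1/2}$ and $\Gamma=WO$. Least
squares gives $\Sigma^{1/2}\beta_S=P\theta+O\Gamma^\dagger WQ\theta$. Since $WQ$ is
independent of $\Gamma$, the last term is centered, and the conditional gain is
\[
 2(\theta-\beta^\star)^\top Q\theta-\theta^\top Q\theta
 -\frac{r\,\theta^\top Q\theta}{\bar r-r-1}.
\]

\paragraph{Sample bottleneck ($m<N_S$).}
Take $Z=\widetilde X$ and $\Gamma=U_SO$. The minimum-norm interpolating weights are
$\omega=\Gamma(\Gamma^\top\Gamma)^{-1}O^\top\beta_T$, so
$\beta_S=P\beta_T+QU_S^\top\omega$. Since $U_SQ$ is independent of $\Gamma$, the
last term is centered, and the conditional gain is
\[
 2(\beta_T-\beta^\star)^\top\Sigma Q\beta_T-\beta_T^\top Q\Sigma Q\beta_T
 -\frac{\Tr(\Sigma Q)\,\beta_T^\top P\beta_T}{\bar r-r-1}.
\]

\paragraph{The deterministic equivalent.}
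Apply \eqref{eq:rules} to each factor, and write $\bar r-r$ for $\bar r-r-1$, which
affects none of the limits below. Because $\theta-\beta^\star\perp\theta$, the two
blocks contribute $-\|\theta_2\|^2$ and $\|\theta_2\|^2$ to
$(\theta-\beta^\star)^\top\theta$. Using also \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:DE2}
 \Wp=2E_2(u_2-u_1)-\frac r{\bar r-r}(E_1u_1+E_2u_2)-
 \begin{cases}
  E_1u_1+E_2u_2,&N_S<m,\\[1mm]
  \dfrac{E_1u_1^2+E_2u_2^2}{1-\gamma_{S,p}},&m<N_S .
 \end{cases}
\end{equation}
Equations \eqref{eq:E} and \eqref{eq:DE2} are the formulas of ZN's Theorems~B.3
and~B.4.

\subsection{The Phase Diagram}

\begin{proof}[Proof of Theorem~\ref{thm:II}]
By \eqref{eq:blocks}, $a_2u_1\to0$. The equation $ka_1+da_2=r$ gives
$(1-\vartheta)a_2-\vartheta u_1\to\rho-\vartheta$. Hence
\[
 (u_1,a_2)\to\Big(1-\frac\rho\vartheta,\,0\Big)\ \text{ if }\rho<\vartheta,
 \qquad
 (u_1,a_2)\to\Big(0,\,\frac{\rho-\vartheta}{1-\vartheta}\Big)\ \text{ if }\rho>\vartheta .
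\]
The same holds for $(v_1,b_2)$, with $\rho_T$ in place of $\rho$. By \eqref{eq:E}
and \eqref{eq:blocks},
\[
 \frac{\delta b_1}{E_2}=\frac{b_2}{b_1v_2}+\frac kd\,\frac{v_1}{v_2^2}
 \longrightarrow\frac{\Lambda_T}{1-\vartheta}>0 .
\]
So $E_2\to0$, and $E_1$ has the same positive limit as $b_1$. If $\rho<\vartheta$,
the only positive term of \eqref{eq:DE2} tends to zero, while $E_1u_1$ has a
positive limit. This proves (i).

If $\vartheta<\rho<1$, then $u_1/u_2\to0$, and
\[
 \frac{E_1u_1}{E_2u_2}=\frac{\delta E_1}{E_2}\,\frac{a_1}{a_2}
 \to\frac{\Lambda_T}{\rho-\vartheta},
 \qquad
 \frac{u_2}{1-\gamma_{S,p}}=\frac{r\,u_2}{ka_1u_1+da_2u_2}
 \to1+\frac\vartheta{\rho-\vartheta}.
\]
Put $\xi=\vartheta$ in case (ii) and $\xi=\Lambda_T$ in case (iii). Then
\eqref{eq:DE2} gives
\[
 \frac{\Wp}{E_2u_2}\longrightarrow
 1-\frac\xi{\rho-\vartheta}
 -\frac\rho{\bar\rho-\rho}\left(1+\frac{\Lambda_T}{\rho-\vartheta}\right)
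 =\frac{\Psi}{(\rho-\vartheta)(\bar\rho-\rho)} .
\]
Both $E_2u_2$ and the last denominator are positive, which proves (ii) and (iii).
\end{proof}

\end{document}
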